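# A TIGHT LOWER BOUND FOR THE HYBRID D-GAP NEWTON METHOD ON BOX CONSTRAINED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Peng, Kanzow and Fukushima searches along the Josephy–Newton direction when this direction passes a descent test for the D-gap function with tolerance $\sigma>0$. We show that, for uniform P-functions in dimension 15 with suitable fixed modulus, Lipschitz constants and initial distance, the method needs $\Theta(\sigma^{-2})$ iterations in the worst case to come near the solution. The lower bound holds for every choice of the D-gap parameters and every step size rule that stays in the initial level set. With the plain descent test that those authors used in their computations, the method can fail on an open set of starting points. For strongly monotone mappings, by contrast, suitable D-gap parameters remove the dependence on $\sigma$.

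**Key words:** Variational inequality problem, box constraints, D-gap function, Newton's method, uniform P-function, iteration complexity, lower bound.

## 1 Introduction

Let $X\subseteq\Re^n$ be a box, that is, a product of closed and possibly unbounded intervals, and let $F:\Re^n\to\Re^n$ be continuously differentiable with Jacobian $F'$. We consider the variational inequality problem (VIP) of finding $x^*\in X$ with

$$\langle F(x^*),y-x^*\rangle\ge 0,\quad\forall\,y\in X. \tag{1}$$

For $0<\alpha<\beta$, the *D-gap function* [15, 22] is the difference of two regularized gap functions [5]:

$$g:=f_\alpha-f_\beta,\qquad f_t(x):=\max_{y\in X}\Big\{\langle F(x),x-y\rangle-\frac t2\|y-x\|^2\Big\}.$$

It is nonnegative and continuously differentiable on $\Re^n$, and its zeros are the solutions of (1).

Peng and Fukushima [17] used $g$ to globalize Josephy's Newton method [9] for strongly monotone problems. Their algorithm performs a line search along the Newton direction $d$ if

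$$\langle\nabla g(x),d\rangle\le-\sigma\max\{\|\nabla g(x)\|^2,\|d\|^2\}, \tag{2}$$

and keeps $-\nabla g(x)$ as a fallback. Peng, Kanzow and Fukushima [18] proved that on a box this algorithm converges globally, and locally quadratically, for the larger class of uniform P-functions with locally Lipschitz Jacobian.

Their result holds for every $\sigma\in(0,1)$. Tests like (2) are commonly run with a very small constant so as to favor Newton steps; see, e.g., [4]. The implementation in [18, Section 4] goes further and only asks that

$$\langle\nabla g(x),d\rangle<0. \tag{3}$$

We refer to (3) as the case $\sigma=0$. This raises the question of whether the theory of [18] can be made uniform in $\sigma$, and whether it extends to $\sigma=0$.

There are reasons to expect a positive answer. If $X=\Re^n$ and the Jacobians are uniformly well conditioned, the Newton direction makes a uniformly acute angle with $-\nabla g$. For strongly monotone problems it is a descent direction of a suitable regularized gap function at feasible points [21]. The familiar examples of failure or slow convergence of Newton's method [2, 3, 12, 19] involve Jacobians or Hessians that degenerate. Recent work on gap functions [11, 23] gives linear rates for descent methods that do not use Newton directions. We know of no earlier lower bound in terms of $\sigma$ for the hybrid method.

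We show that the answer is negative and determine the exact order in $\sigma$. Fix the dimension, the modulus of the uniform P-function, Lipschitz constants for $F$ and $F'$, and a bound on the initial distance. A standard argument shows that $O(\sigma^{-2})$ iterations suffice to reach the region of quadratic convergence (Theorem 3.1). That argument would apply to any bounded directions satisfying (2).

Our main result, Theorem 4.4, says that exact Newton directions can be just as slow. On the orthant $\Re^{15}_+$, with all the constants above absolute, $\Omega(\sigma^{-2})$ iterations may be needed, and for $\sigma=0$ the iterates may stay away from the solution forever. This holds for all $\alpha<\beta$, for an open set of starting points, and for all step sizes that keep $g(x^k)\le g(x^0)$. The mapping depends on $\alpha,\beta,\sigma$. Near the iterates, its D-gap function is simply a multiple of $\|x-x^*\|^2$.

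The result separates the class treated in [18] from the one treated in [17]. For strongly monotone mappings, a suitable choice of $\alpha$ and $\beta$ gives an iteration bound independent of $\sigma\ge0$ (Theorem 3.2). For uniform P-functions no choice does.

Section 2 collects basic estimates and proves a converse of [18, Lemma 2.1] that the construction needs. Section 3 states the algorithm and gives the upper bounds. Section 4 proves the lower bound. Section 5 shows by a planar example that, without the tuning of Theorem 3.2, test (3) can fail even for a strongly monotone mapping. Section 6 contains some final remarks.

## 2 Preliminaries

The mapping $F$ is a *uniform P-function with modulus* $\mu>0$ if

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2,\quad\forall\,x,y\in\Re^n.$$

It is a *P-function* if this maximum is positive whenever $x\ne y$. It is *strongly monotone with modulus* $\mu$ if the displayed inequality holds with the sum in place of the maximum. A matrix is a *P-matrix* if it defines a linear P-function. This is equivalent to positivity of all principal minors, so the transpose of a P-matrix is a P-matrix.

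We use the following classical theorem [6, 13]: a differentiable mapping on $\Re^n$ whose Jacobians are all P-matrices is a P-function.

By [18, Lemma 2.1], a differentiable uniform P-function with modulus $\mu$ satisfies

$$\max_i\,w_i[F'(x)w]_i\ge\mu\|w\|^2,\quad\forall\,x,w\in\Re^n. \tag{4}$$

We need the converse. Related Jacobian criteria appear in [1, 14]. The following short argument loses nothing in the modulus.

**Lemma 2.1** *If $F$ is differentiable and satisfies (4), then $F$ is a uniform P-function with modulus $\mu$.*

**Proof** Fix $x\neq y$ and put $z:=x-y$. Define a linear mapping $\Lambda$ by $\Lambda_i:=0$ if $z_i=0$, and otherwise by

$$\Lambda_i(w):=\mu\Big(\frac{2\langle z,w\rangle}{z_i}-\frac{\|z\|^2w_i}{z_i^2}\Big).$$

For $z_i\neq0$ we have $\mu\|w\|^2-w_i\Lambda_i(w)=\mu\|w-(w_i/z_i)z\|^2$. Hence $w_i\Lambda_i(w)\le\mu\|w\|^2$ for all $i$ and $w$.

Let $0<t<1$. By (4), all Jacobians of $F-t\Lambda$ are P-matrices, so $F-t\Lambda$ is a P-function. Thus some index $i$, necessarily with $z_i\ne0$, satisfies

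$$z_i(F_i(x)-F_i(y))>tz_i\Lambda_i(z)=t\mu\|z\|^2.$$

Taking the maximum over $i$ and letting $t\to1$ proves the lemma. $\Box$

Let $\mathcal P(n,\mu,L,H)$ be the class of continuously differentiable uniform P-functions on $\Re^n$ with modulus $\mu$ for which $\|F'(x)\|\le L$ everywhere and $F'$ is Lipschitz continuous with constant $H$. For such $F$, problem (1) has a unique solution $x^*$. For each $x$, there is also a unique $z(x)\in X$ with

$$\langle F(x)+F'(x)(z(x)-x),\,y-z(x)\rangle\ge0,\quad\forall\,y\in X.$$

The *Newton direction* is $d(x):=z(x)-x$.

Write $y_t(x):=\Pi_X(x-F(x)/t)$, where $\Pi_X$ is the projection onto $X$, and $r_t(x):=x-y_t(x)$. From [22] we have

$$g(x)\le\tfrac{\beta-\alpha}{2}\|r_\alpha(x)\|^2,\qquad \nabla g(x)=F'(x)^T\big(r_\alpha(x)-r_\beta(x)\big)+\beta r_\beta(x)-\alpha r_\alpha(x). \tag{5}$$

Since $\partial f_t/\partial t=-\|r_t\|^2/2$, in the case $X=\Re^n_+$ we also have

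$$g(x)=\sum_i\psi(x_i,F_i(x)),\qquad\psi(u,v):=\frac12\int_\alpha^\beta\big(\min\{u,v/t\}\big)^2\,dt. \tag{6}$$

**Lemma 2.2** *Let $F\in\mathcal P(n,\mu,L,H)$ and let $X$ be a box. There is a constant $C$, depending only on $n,\mu,L,\alpha,\beta$, such that for all $x$, with $e:=\|x-x^*\|$:*

(a) *$e^2/C\le g(x)\le Ce^2$;*

(b) *$\|\nabla g(x)\|\le Ce$ and $g(x)\le C\|\nabla g(x)\|^2$;*

(c) *$\|d(x)\|\le Ce$ and $\|z(x)-x^*\|\le He^2/(2\mu)$.*

**Proof** Part (a) is [18, Lemma 3.5]. The constants in its proof depend only on $\mu,\alpha,\beta$ and the Lipschitz constant of $F$, so here they are valid on all of $\Re^n$.

The mapping $r_t$ has Lipschitz constant $2+L/t$ and vanishes at $x^*$. Together with (5), this gives the first inequality in (b).

For the second we quantify the stationarity argument of [10]. Put $u:=y_\beta-y_\alpha$ and $v:=\beta r_\beta-\alpha r_\alpha$, so that $\nabla g=F'^Tu+v$. The vector $tr_t-F$ is normal to $X$ at $y_t$. As $X$ is a box, it follows that $u_iv_i\ge0$ for all $i$.

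The matrices of norm at most $L$ that satisfy the inequality in (4) form a compact set of P-matrices. Their transposes therefore satisfy the same inequality with some $\mu'=\mu'(n,\mu,L)>0$. Hence $\mu'\|u\|^2\le\max_iu_i[\nabla g]_i$, which yields

$$\|u\|\le\|\nabla g\|/\mu',\qquad \|v\|\le(1+L/\mu')\|\nabla g\|.$$

Since $(\beta-\alpha)r_\alpha=v+\beta u$, part (b) follows from (5).

Finally, $z(x)$ and $x^*$ solve affine VIPs with the same matrix $F'(x)$, whose constant terms differ by $F(x)+F'(x)(x^*-x)-F(x^*)$. This vector has norm at most $\min\{2Le,He^2/2\}$. By [18, Lemma 2.2], the solution is Lipschitz in the constant term with constant $1/\mu$. This proves (c). $\Box$

## 3 The Hybrid Method and Upper Bounds

For $\sigma>0$, the following is the algorithm of [17, 18] with stopping tolerance zero.

**Algorithm.**

**Step 0:** Fix $x^0\in\Re^n$, $\omega,\zeta,\delta\in(0,1)$ and $\sigma\in[0,1)$. Put $k:=0$.

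**Step 1:** Terminate if $\nabla g(x^k)=0$.

**Step 2:** Put $d^k:=d(x^k)$. If $g(x^k+d^k)\le\zeta g(x^k)$, put $\lambda_k:=1$ and go to Step 4. Otherwise apply test (2) if $\sigma>0$ and test (3) if $\sigma=0$. If $d^k$ fails the test, replace it by $-\nabla g(x^k)$.

**Step 3:** Let $\lambda_k$ be the largest $\lambda\in\{1,\omega,\omega^2,\dots\}$ such that
$$g(x^k+\lambda d^k)\le g(x^k)+\delta\lambda\langle\nabla g(x^k),d^k\rangle.$$

**Step 4:** Put $x^{k+1}:=x^k+\lambda_kd^k$, increase $k$ by one and return to Step 1.

By Lemma 2.2, termination can only occur at $x^*$. In that case we extend the sequence by $x^*$.

**Theorem 3.1** *Let $F\in\mathcal P(n,\mu,L,H)$, let $X$ be a box, and let $\|x^0-x^*\|\le R$ and $\sigma\in(0,1)$. Then there is an index $k_0\le\bar C\sigma^{-2}$ such that*

$$\|x^{k_0+j}-x^*\|\le2^{-2^j},\quad j=0,1,2,\dots \tag{7}$$

*The constant $\bar C$ depends only on $n,\mu,L,H,R,\alpha,\beta,\omega,\zeta,\delta$.*

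**Proof** The values $g(x^k)$ do not increase. By Lemma 2.2, all segments $[x^k,x^k+d^k]$ therefore lie in a ball about $x^*$ whose radius depends only on the listed data. By (5), $\nabla g$ has a Lipschitz constant $L_g$ on this ball that depends only on the same data.

Suppose that Step 3 is executed, and put $s:=-\langle\nabla g(x^k),d^k\rangle$. Backtracking gives

$$\lambda_k\ge\min\Big\{1,\ \frac{2\omega(1-\delta)s}{L_g\|d^k\|^2}\Big\}.$$

The direction $d^k$ satisfies (2), also when it is the negative gradient. Hence $s\ge\sigma\|\nabla g(x^k)\|^2$ and $s\ge\sigma\|\nabla g(x^k)\|\,\|d^k\|$, so that

$$g(x^k)-g(x^{k+1})\ge\delta\lambda_ks\ge\delta\sigma^2\min\{1,2\omega(1-\delta)/L_g\}\,\|\nabla g(x^k)\|^2.$$

If Step 3 is skipped, then $g(x^{k+1})\le\zeta g(x^k)$. By Lemma 2.2(b), in both cases $g(x^{k+1})\le(1-c\sigma^2)g(x^k)$, where $c>0$ depends only on the data.

Let $C':=\max\{1,H/(2\mu)\}$. By Lemma 2.2(a), after $O(\sigma^{-2})$ iterations the error $e$ satisfies $C'e\le1/2$ and $(CC'e)^2\le\zeta$. From then on, parts (a) and (c) of that lemma show that Step 2 accepts the full Newton step and that the next error is at most $C'e^2$. This gives (7). $\Box$

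For strongly monotone mappings, the factor $\sigma^{-2}$ can be avoided. The proof uses convexity of the D-gap function of an affine problem, an observation made by Peng [16] for complementarity problems.

**Theorem 3.2** *Let $F$ be strongly monotone with modulus $\mu$, with $\|F'\|\le L$ and $F'$ Lipschitz continuous with constant $H$. Let $X$ be a box, let $\|x^0-x^*\|\le R$, and suppose that*

$$\alpha+L^2/\beta\le2\mu. \tag{8}$$

*Then for every $\sigma\in[0,1)$, (7) holds with $k_0$ bounded in terms of $n,\mu,L,H,R,\alpha,\beta,\omega,\zeta,\delta$ alone.*

**Proof** Fix $\bar x$, and put $J:=F'(\bar x)$ and $G(x):=F(\bar x)+J(x-\bar x)$. The D-gap function of $G$ is

$$\begin{aligned}\bar g(x)={}&\Big[\langle G(x),x\rangle-\frac\alpha2\|x\|^2-\frac{\|G(x)\|^2}{2\beta}\Big]\\&+\max_{y\in X}\Big\{\langle\alpha x-G(x),y\rangle-\frac\alpha2\|y\|^2\Big\}+\frac\beta2\,\mathrm{dist}\Big(x-\frac{G(x)}\beta,X\Big)^2.\end{aligned}$$

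The last two terms are convex. The first has Hessian $J+J^T-\alpha I-J^TJ/\beta$, which is positive semidefinite by (8). Moreover, $\bar g(z(\bar x))=0$, and $\bar g$ has the same value and gradient as $g$ at $\bar x$. Convexity gives

$$\langle\nabla g(\bar x),d(\bar x)\rangle\le-g(\bar x).$$

Now $F\in\mathcal P(n,\mu/n,L,H)$. By Lemma 2.2, the Newton direction therefore always satisfies (2) with a fixed constant $\sigma_*\in(0,1)$. For $\sigma\le\sigma_*$ the iterates are the same as for $\sigma_*$. So Theorem 3.1 applies with $\max\{\sigma,\sigma_*\}$ in place of $\sigma$. $\Box$

## 4 A Matching Lower Bound

In this section $n=15$ and $X=\Re^{15}_+$. A constant is called *absolute* if it is independent of all parameters of the algorithm, including $\alpha$ and $\beta$.

We first write down a vector field that circulates forever and is almost tangent to the spheres about the origin. Its cyclic mechanism resembles Shapley's example for fictitious play [20]. We then realize this field as the Newton direction of a mapping that differs from the identity by small, rapid oscillations. The use of such oscillations to prescribe derivatives is borrowed from convex integration [8].

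The coordinates are written $x_{sj}$, where the block index $s$ is taken modulo 5 and $j$ modulo 3. Fix nonnegative $C^\infty$ functions $p$ and $b$, of periods $2\pi$ and $1$, such that

$$\operatorname{supp}p\subset(0,\tfrac\pi2)+2\pi\mathbb Z,\qquad\sum_sp(u+\tfrac{2\pi s}5)=1,$$

$$\operatorname{supp}b\subset(\tfrac12,1)+\mathbb Z,\qquad\sum_jb(u+\tfrac j3)=1.$$

They exist because $2\pi/5<\pi/2$ and $1/3<1/2$. Note that $\int_0^1b=1/3$. For $x>0$, put

$$q_{sj}(x):=\frac{x_{sj}^2}{\|x\|^2},\qquad\Gamma(x):=\sum_{s,j}e^{2\pi\mathrm is/5}q_{sj}(x)\in\mathbb C,\qquad\tau_s(x):=-\frac12\log\sum_jx_{s+2,j}^2.$$

On the open set $D:=\{x>0\mid\Gamma(x)\ne0\}$ define

$$p_s(x):=p\big(2\pi s/5-\arg\Gamma(x)\big).$$

Let $D_s$ be the open set of those $x\in D$ for which $2\pi s/5-\arg\Gamma(x)\in(0,\pi/2)$ modulo $2\pi$. Then $D_s$ contains the support of $p_s$ in $D$, and

$$D_s\cap D_{s+2}=\emptyset. \tag{9}$$

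For $t\in(\Re/\mathbb Z)^5$, let $t_{sj}\in[0,1)$ represent $t_s+j/3$. Given a parameter $\theta$, define

$$Z_{sj}(x,t):=\big(1-\theta(\|x\|^2-1)\big)\frac{\|x\|^2}{x_{sj}}\,p_s(x)\,b(t_{sj}),\qquad V(x,t):=Z(x,t)-x.$$

The products $p_s(x)b(t_{sj})$ sum to one. By (9), block $s+2$ of $Z$ vanishes on $D_s$. Consequently

$$\langle x,V\rangle=-\theta(\|x\|^2-1)\|x\|^2\ \text{ on }D,\qquad\langle\nabla\tau_s,V\rangle=1\ \text{ on }D_s. \tag{10}$$

Thus block $s+2$ serves as a clock whenever $Z$ can be nonzero in block $s$. For a small $\varepsilon>0$, to be fixed later, the intended Newton direction is

$$v_\theta(x):=V(x,\tau(x)/\varepsilon).$$

Next we fix some absolute constants and sets, none of which depends on $\varepsilon$. Choose $c_0\in(0,1)$ such that $\cos\ge c_0$ and $\sin\ge c_0$ on $\operatorname{supp}p$. Since $\max p\ge1/5$, there is $\ell\in(0,1)$ such that $p\ge1/6$ on an interval of length $4\ell/c_0$. Put $T:=2\pi/c_0$ and $q_0:=e^{-2T}\ell/36$, and let

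$$K(q):=\Big\{x>0\ \Big|\ 1\le\|x\|^2\le2,\ \ |\Gamma(x)|\ge\frac{c_0}2,\ \ \min_{s,j}q_{sj}(x)\ge q\Big\}.$$

The sets $K_0:=K(q_0)$ and $K_1:=K(q_0e^{-2T})$ are compact subsets of $D$. The interior of $K_0$ meets every sphere about the origin with squared radius in $(1,2)$. To see this, take $q_{sj}=1/100$ for $s\neq0$ and equal entries in block $0$, so that $|\Gamma|\ge0.76$.

Let $\Omega_i:=\{x\mid\mathrm{dist}(x,K_1)<i\Delta\}$ for $i=1,2,3$, where $\Delta>0$ is so small that $\overline\Omega_3\subset D$. At each point some block of $Z$ vanishes. Hence there is an absolute $\nu>0$ with

$$\nu\le\|V(x,t)\|\le1/\nu\qquad\text{for }x\in\overline\Omega_3,\ |\theta|\le1\text{ and all }t. \tag{11}$$

The first lemma says that short steps along $v_\theta$ stay near $K_1$ as long as their norm is under control.

**Lemma 4.1** *For each $\varepsilon\in(0,\ell/2]$ there is $\bar\lambda>0$ with the following property. Let $0\le\theta\le\bar\lambda$ and $x^0\in K_0$. Suppose that, for $k<N$,*

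$$x^{k+1}=x^k+\lambda_kv_\theta(x^k),\qquad0\le\lambda_k\le\bar\lambda,\qquad1\le\|x^{k+1}\|^2\le2.$$

*Then $\mathrm{dist}(x^k,K_1)\le\Delta/2$ for all $k\le N$.*

**Proof** Let $x(u)$ solve $\dot x=v_0(x)$ with $x(0)=x^0$. By (10), its norm is constant. With $t=\tau(x)/\varepsilon$ we obtain

$$\dot q_{sj}=2\big(p_s\,b(t_{sj})-q_{sj}\big),\qquad\dot\Gamma=2\Big(\sum_sp_se^{2\pi\mathrm is/5}-\Gamma\Big). \tag{12}$$

Write $\Gamma=re^{\mathrm ia}$, where $r\le1$. By the choice of $c_0$,

$$\dot r\ge2(c_0-r),\qquad 2c_0\le r\dot a\le2.$$

It follows that $r(u)\ge c_0-\frac12c_0e^{-2u}$ and $2c_0\le\dot a\le4/c_0$. Also $q_{sj}(u)\ge q_0e^{-2u}$. Hence the solution exists on $[0,T]$ and stays in $K_1$.

During this time the angle $a$ makes at least two full turns. For each $s$ there is therefore a time interval of length $\ell$ on which $p_s\ge1/6$. On that interval $\dot\tau_s=1$ by (10), so the integral of $b(t_{sj})$ over it is at least $\frac\varepsilon3\lfloor\ell/\varepsilon\rfloor\ge\ell/6$. Integrating (12) gives

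$$q_{sj}(x(T))\ge2e^{-2T}\ell/36=2q_0,\qquad|\Gamma(x(T))|\ge3c_0/4. \tag{13}$$

On $\overline\Omega_1$ the field $v_0$ is bounded and Lipschitz continuous, and $\|v_\theta-v_0\|=O(\theta)$. Put $u_k:=\lambda_0+\dots+\lambda_{k-1}$. For small $\bar\lambda$, the usual Gronwall estimate for Euler's method gives

$$\|x^k-x(u_k)\|\le C_\varepsilon\bar\lambda\le\Delta/2\qquad\text{as long as }u_k\le T,$$

where $C_\varepsilon$ depends only on $\varepsilon$. This proves the lemma if $u_N\le T$.

Otherwise let $k$ be the last index with $u_k\le T$. Then $k\ge1$ and $\|x^k-x(T)\|\le(C_\varepsilon+1/\nu)\bar\lambda$. For small $\bar\lambda$, the margins in (13) and the assumption on $\|x^k\|$ imply $x^k\in K_0$. We now repeat the argument from $x^k$. $\Box$

The next lemma is the main step.

**Lemma 4.2** *There are absolute constants $\varepsilon_0,\theta_0,\mu,C_0>0$ and $S_0\in(0,1]$ with the following property. For $0<\varepsilon\le\varepsilon_0$, $0\le\theta\le\theta_0$ and $|\kappa|\le1/2$, there is a $C^\infty$ mapping $h:\Re^{15}\to\Re^{15}$, supported in $\Omega_2$, such that:*

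(a) *$|h_i(x)|\le C_0\varepsilon|x_i|$ for each coordinate $i$, $\|h'\|\le C_0$ and $\|h''\|\le C_0/\varepsilon$;*

(b) *$\langle x,h(x)\rangle+\kappa\|h(x)\|^2=\varepsilon S_0\|x\|^2$ on $\Omega_1$;*

(c) *$x\mapsto x+h(x)$ is a uniform P-function with modulus $\mu$;*

(d) *the Newton direction of this mapping equals $v_\theta$ on $\Omega_1$.*

**Proof** We first treat $x\in\overline\Omega_2$ and $t\in(\Re/\mathbb Z)^5$ as independent variables, and let $(\varepsilon,\theta)$ range over a small neighborhood of $(0,0)$. In particular, $Z\ge0$ on $\overline\Omega_3$. All smallness requirements below are uniform in $x,t,\kappa$, since these range over compact sets.

*Step 1: a transport equation.* Let $\Phi_u$ be the flow, in the variables $(x,t)$, of the vector field

$$\mathcal L:=\varepsilon V\cdot\nabla_x+\sum_s\partial_{t_s}.$$

For $|u|\le1$ it moves $x$ by at most $|\varepsilon|/\nu$, and so keeps $x$ in $\Omega_3$. For $0\le u\le1$, put $B(u):=3\int_0^ub(w+\frac12)\,dw$. Then $B$ is nondecreasing, vanishes near $0$, and equals $1$ on $[\frac12,1]$. Define

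$$Y_{sj}:=\int_0^{1-t_{sj}}e^{\varepsilon u}Z_{sj}(\Phi_u(x,t))\,du,\qquad A_{sj}:=B(t_{sj})Y_{sj},\qquad W_{sj}:=B'(t_{sj})Y_{sj}.$$

Both $A_{sj}$ and $W_{sj}$ vanish when $t_{sj}$ is near $0$ or near $1$. They are therefore $C^\infty$ functions of $(x,t,\varepsilon,\theta)$.

Differentiation along the flow gives $\mathcal LY_{sj}=-\varepsilon Y_{sj}-Z_{sj}$ for $0<t_{sj}<1$. Wherever $Z_{sj}\ne0$, we have $B(t_{sj})=1$ and $B'(t_{sj})=0$. Hence

$$Z+(\varepsilon+\mathcal L)A=W,\qquad W\ge0,\qquad Z_{sj}W_{sj}=0. \tag{14}$$

At $\varepsilon=\theta=0$ these functions are explicit:

$$A_{sj}=\frac{\|x\|^2p_s}{x_{sj}}S(t_{sj}),\qquad W_{sj}=\frac{\|x\|^2p_s}{x_{sj}}\,b(t_{sj}+\tfrac12),\qquad S(u):=B(u)\int_u^1b. \tag{15}$$

Extend $S$ periodically. Then $S'(u)=b(u+\frac12)-b(u)$, so $\sum_jS(u+j/3)$ is a constant $S_0\in(0,1]$. Thus $\langle x,A\rangle=S_0\|x\|^2$ at $\varepsilon=\theta=0$.

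*Step 2: a correction.* Let $\chi$ be a smooth function that vanishes on $(-\infty,1/30]$ and is positive elsewhere. Put

$$E_{sj}(x,t):=\chi\big(p_s(x)\,b(t_{sj}+\tfrac12)\big).$$

The fifteen arguments of $\chi$ sum to one, so $\langle x,E\rangle>0$. We seek $\tilde A:=A+\rho E$, with a scalar function $\rho$, such that

$$\langle x,\tilde A\rangle+\varepsilon\kappa\|\tilde A\|^2=S_0\|x\|^2. \tag{16}$$

At $\varepsilon=\theta=0$, the value $\rho=0$ solves (16), and the derivative of the left side in $\rho$ is $\langle x,E\rangle>0$. The implicit function theorem gives a unique small solution $\rho$, smooth in $(x,t,\varepsilon,\theta,\kappa)$. As $\rho$ vanishes identically at $\varepsilon=\theta=0$, it is $O(|\varepsilon|+|\theta|)$ together with its first derivatives in $(x,t)$.

Put $\tilde W:=W+(\varepsilon+\mathcal L)(\rho E)$. Where $p_sb(t_{sj}+\frac12)<1/30$, the function $E_{sj}$ vanishes locally, so $\tilde W_{sj}=W_{sj}$. On the remaining compact set we have $Z_{sj}=0$, and (15) shows that $\tilde W_{sj}>0$ there for small $\varepsilon$ and $\theta$. So (14) gives

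$$Z+(\varepsilon+\mathcal L)\tilde A=\tilde W,\qquad\tilde W\ge0,\qquad Z_{sj}\tilde W_{sj}=0. \tag{17}$$

We also need a locality property. The compact sets $\overline\Omega_2\setminus D_s$ and $\overline\Omega_3\cap\operatorname{supp}p_s$ are disjoint. For small $\varepsilon$, a flow line $\Phi_u$, $0\le u\le1$, that starts over the first set therefore stays in the region where $p_s=0$. In that region, block $s$ of $Z$ vanishes and $V$ does not depend on $t_s$. This proves the following statement for $A$:

$$\text{if }x\notin D_s,\text{ then block }s\text{ of }\tilde A(x,\cdot)\text{ vanishes and }\tilde A(x,t)\text{ is independent of }t_s. \tag{18}$$

The same statement is clear for $E$. It then holds for $\tilde A$ by the uniqueness of $\rho$.

*Step 3: the mapping.* Fix a smooth cutoff function $\chi_0$ that equals $1$ on $\Omega_1$ and is supported in $\Omega_2$. For $\varepsilon>0$, let

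$$h(x):=\varepsilon\chi_0(x)\,\tilde A(x,\tau(x)/\varepsilon),$$

extended by zero outside $\Omega_2$. The function $\tilde A$ and its first two derivatives are uniformly bounded, and the coordinates of $x$ are bounded away from zero on $\Omega_2$. This proves (a). Part (b) follows from (16).

To prove (c), let $x\in\Omega_2$ and write

$$h'(x)=Q+O(\varepsilon),\qquad Q:=\chi_0\sum_s(\partial_{t_s}\tilde A)\,\nabla\tau_s^T.$$

Here $\|Q\|\le C_1$ for an absolute $C_1\ge1$. Let $\mathcal I$ be the set of coordinates in those blocks $s$ for which $x\notin D_s$. By (18), the rows of $Q$ indexed by $\mathcal I$ vanish. Again by (18), term $s$ of the sum can be nonzero only if $x\in D_s$. In that case $\nabla\tau_s$ is supported in block $s+2$, which belongs to $\mathcal I$ by (9). So the columns of $Q$ outside $\mathcal I$ vanish.

Let $\|w\|=1$. If $\|w_{\mathcal I}\|\ge1/(4C_1)$, then some $i\in\mathcal I$ satisfies

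$$w_i[(I+Q)w]_i=w_i^2\ge\frac1{240C_1^2}.$$

Otherwise $\|Qw\|\le1/4$. Then $\langle w,(I+Q)w\rangle\ge3/4$, and one of its fifteen terms is at least $1/20$. For small $\varepsilon$, the matrix $I+h'(x)$ therefore satisfies the inequality in (4) with $\mu:=1/(480C_1^2)$. Outside $\Omega_2$ it is the identity, which satisfies that inequality too. Lemma 2.1 now gives (c).

Finally, let $x\in\Omega_1$ and $t=\tau(x)/\varepsilon$. By (10) and (18), for each $s$ either $\langle\nabla\tau_s,V\rangle=1$ or $\partial_{t_s}\tilde A=0$. The chain rule gives $h'(x)V=\mathcal L\tilde A$. The linearization of the mapping at $x$, evaluated at $Z=x+V$, is thus

$$x+h(x)+(I+h'(x))V=Z+(\varepsilon+\mathcal L)\tilde A=\tilde W.$$

By (17) and $Z\ge0$, the point $Z$ solves the linearized problem on $\Re^{15}_+$. That solution is unique by (c), which proves (d). $\Box$

Property (b) is designed to cancel the oscillations in the D-gap function.

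**Lemma 4.3** *There are absolute constants $\varepsilon\in(0,\ell/2]$, $L$ and $H$ with the following property. For all $0<\alpha<\beta$ there is $\gamma\in(0,32]$ such that, for each $\theta\in[0,\theta_0]$, some $C^\infty$ mapping $F_\theta\in\mathcal P(15,\mu,L,H)$ satisfies $F_\theta(0)=0$ and*

$$d(x)=v_\theta(x),\qquad g(x)=\gamma\|x\|^2,\qquad\forall\,x\in\Omega_1, \tag{19}$$

$$g(x)\ge\frac{\gamma\|x\|^2}{1+\Delta^2/16},\qquad\forall\,x\in\Re^{15}. \tag{20}$$

*If $\alpha\le1/2$ and $\beta\ge2$, then $\gamma\ge1/2$.*

**Proof** The intervals $(m/2,2m)$ for $m\in\{1,4,16\}$ are disjoint. Let $m$ be the smallest of these numbers whose interval contains neither $\alpha$ nor $\beta$. For $u\ge0$ and $|w|\le u/2$, evaluating the integral in (6) gives

$$\psi(u,m(u+w))=\gamma_0u^2+\gamma_1(uw+\kappa w^2), \tag{21}$$

with the following coefficients.

| Case | $\gamma_0$ | $\gamma_1$ | $\kappa$ |
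|---|---|---|---|
| $\beta\le m/2$ | $(\beta-\alpha)/2$ | $0$ | $0$ |
| $\alpha\le m/2,\ \beta\ge2m$ | $m-\alpha/2-m^2/(2\beta)$ | $m-m^2/\beta$ | $-m/(2\beta-2m)$ |
| $\alpha\ge2m$ | $m^2(1/\alpha-1/\beta)/2$ | $2\gamma_0$ | $1/2$ |

In all cases $0<\gamma_0\le16$, $0\le\gamma_1\le2\gamma_0$ and $|\kappa|\le1/2$. Take $h$ from Lemma 4.2 with this $\kappa$, and put

$$F_\theta(x):=m(x+h(x)),\qquad\gamma:=\gamma_0+\varepsilon\gamma_1S_0.$$

The factor $m\ge1$ does not change the Newton direction or decrease the modulus.

If $C_0\varepsilon\le1/2$, then (21) yields

$$g(x)=\gamma_0\|x\|^2+\gamma_1\big(\langle x,h(x)\rangle+\kappa\|h(x)\|^2\big),\quad\forall\,x\in X.$$

With Lemma 4.2, this proves (19). It also shows that $g(x)\ge\gamma_0(1-3C_0\varepsilon)\|x\|^2$ on $X$.

For $x\notin X$ we have $h(x)=0$. By (6), $\psi(u,mu)\ge\psi(|u|,m|u|)=\gamma_0u^2$ for all real $u$, so $g(x)\ge\gamma_0\|x\|^2$. Since $\gamma\le(1+2\varepsilon)\gamma_0$, a sufficiently small absolute $\varepsilon$ gives (20) and $\gamma\le32$.

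We may take $L:=16(1+C_0)$ and $H:=16C_0/\varepsilon$. If $\alpha\le1/2$ and $\beta\ge2$, then $m=1$ and $\gamma\ge\gamma_0\ge1/2$. $\Box$

We can now prove the lower bound. By a *run* we mean a sequence generated by the algorithm when Step 3 is replaced by an arbitrary choice of $\lambda_k\ge0$ subject to

$$g(x^k+\lambda_kd^k)\le g(x^0). \tag{22}$$

This covers the Armijo rule, its nonmonotone version [7] with any memory, and exact line search.

**Theorem 4.4** *There are absolute constants $\mu,L,H>0$ and a fixed nonempty open set $U\subset\{x\in\Re^{15}_+\mid1<\|x\|<2\}$ such that the following hold for $X=\Re^{15}_+$ and all $0<\alpha<\beta$.*

(a) *There is $c=c(\alpha,\beta)>0$ with this property. For every $\sigma\in(0,1)$ there is a $C^\infty$ mapping $F\in\mathcal P(15,\mu,L,H)$, with solution $x^*=0$, for which every run starting in $U$ satisfies*
$$\|x^k-x^*\|>1\quad\text{for all }k\le c\,\sigma^{-2}.$$
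*For $\alpha\le1/2$ and $\beta\ge2$, the constant $c$ can be taken absolute.*

(b) *For $\sigma=0$ there is a $C^\infty$ mapping $F\in\mathcal P(15,\mu,L,H)$, with solution $x^*=0$, for which every run starting in $U$ is infinite, takes only Newton steps, and satisfies $\|x^k-x^*\|>1$ for all $k$ and $\inf_k\|\nabla g(x^k)\|>0$.*

**Proof** Take $\varepsilon$ from Lemma 4.3 and then $\bar\lambda$ from Lemma 4.1. Choose absolute $\eta,\theta_1\in(0,1)$ such that

$$\theta_1\le\min\Big\{\theta_0,\bar\lambda,\frac\nu4,\frac{\nu\Delta}{16}\Big\},\qquad\frac{4\theta_1}\nu+\sqrt\eta\le\nu\bar\lambda,\qquad(1+\eta)\Big(1+\frac{\Delta^2}{16}\Big)\le1+\frac{\Delta^2}8.$$

Let $U$ be the set of interior points of $K_0$ with $1+\eta/2<\|x\|^2<1+\eta$.

Consider a run for $F_\theta$, where $0<\theta\le\theta_1$, that starts in $U$. Put $e_k:=\|x^k\|^2-1$. We claim that, if its first $k$ steps use the Newton direction, then their step sizes are at most $\bar\lambda$ and

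$$\mathrm{dist}(x^k,K_1)\le\frac\Delta2,\qquad e_0\Big(1-\frac{4\theta^2}{\nu^2}\Big)^k\le e_k\le e_0. \tag{23}$$

The claim is clear for $k=0$. Assume it up to index $k$, so that $0<e_k<\eta$. Suppose that $d^k=v_\theta(x^k)$, and put $\xi:=\lambda_k\|d^k\|$. By (10) and (11),

$$e_{k+1}=e_k-2\lambda_k\theta e_k\|x^k\|^2+\xi^2\ \ge\ e_k-\frac{4\theta e_k}\nu\,\xi+\xi^2. \tag{24}$$

Minimizing over $\xi$ gives $e_{k+1}\ge e_k-4\theta^2e_k^2/\nu^2$. This implies the lower bound in (23) for $k+1$.

Inequality (24) also gives $e_{k+1}\ge\xi^2-4\theta\xi/\nu$. If $\xi\ge\Delta/2$, this is at least $\Delta^2/8$. Then (20) yields

$$g(x^{k+1})\ge\gamma(1+\eta)>g(x^0),$$

which neither Step 2 nor (22) permits. Hence $\xi<\Delta/2$ and $x^{k+1}\in\Omega_1$. Now (19) and $g(x^{k+1})\le g(x^0)$ give $e_{k+1}\le e_0<\eta$.

It follows that $\xi\le4\theta/\nu+\sqrt\eta\le\nu\bar\lambda$, and so $\lambda_k\le\bar\lambda$. Lemma 4.1 supplies the distance bound for $x^{k+1}$, which completes the induction.

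Whenever (23) holds, (10) and (19) show that

$$\nabla g(x^k)=2\gamma x^k,\qquad\langle\nabla g(x^k),d(x^k)\rangle=-2\gamma\theta e_k\|x^k\|^2<0. \tag{25}$$

So test (3) accepts every Newton direction. Taking $\theta=\theta_1$ proves (b).

For (a), put $C_2:=\max\{8\cdot32^2,\nu^{-2}\}$. This constant bounds both $\|\nabla g(x^k)\|^2$ and $\|d(x^k)\|^2$. Define

$$\theta:=\frac{2C_2\sigma}{\gamma\eta},\qquad c:=\Big(\frac{\theta_1\gamma\eta}{2C_2}\Big)^2,\qquad\text{so that}\quad c\,\sigma^{-2}=\frac{\theta_1^2}{\theta^2}.$$

If $\theta>\theta_1$, the assertion concerns only $k=0$ and holds for $F_{\theta_1}$. Otherwise take $F=F_\theta$, and let $k\le\theta_1^2/\theta^2\le\nu^2/(16\theta^2)$. If the first $k$ steps were Newton steps, then (23) and Bernoulli's inequality give $e_k\ge\eta/4$. By (25),

$$\langle\nabla g(x^k),d(x^k)\rangle\le-\gamma\theta\eta/2=-C_2\sigma.$$

Thus test (2) is passed, and the next step is again a Newton step. By induction, $e_k>0$ for all $k\le c\sigma^{-2}$. The last statement in (a) follows from the bound $\gamma\ge1/2$ in Lemma 4.3. $\Box$

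Combining Theorems 3.1, 3.2 and 4.4 gives the separation announced in the introduction.

**Corollary 4.5** *Let $X=\Re^{15}_+$, let $\mu,L,H$ be as in Theorem 4.4, and fix $\alpha,\beta,\omega,\zeta,\delta$. Let $N(\sigma)$ be the supremum, over $F\in\mathcal P(15,\mu,L,H)$ and $\|x^0-x^*\|\le2$, of the number of iterations that the algorithm needs to reach $\|x^k-x^*\|\le1$. Then*

$$N(\sigma)=\Theta(\sigma^{-2})\ \text{ as }\sigma\downarrow0,\qquad N(0)=\infty.$$

*If (8) holds, the same supremum over the members of this class that are strongly monotone with modulus $\mu$ is bounded uniformly in $\sigma\in[0,1)$.*

## 5 A Planar Example

Theorem 3.2 requires $\alpha$ and $\beta$ to be adapted to $F$, whereas the computations in [18] use the fixed values $0.9$ and $1.1$. With any fixed values, test (3) already fails on an explicit strongly monotone problem.

Let $\varphi\ge0$ be a $C^\infty$ function with $\varphi(u)=u^2$ for $|u|\le5/2$, with $|\varphi'|\le6$, and with $\varphi''$ bounded. Consider

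$$X=\Re^2_+,\qquad F(u,v):=\beta\,\big(10u,\ v+\varphi(u)\big). \tag{26}$$

The symmetric part of $F'/\beta$ has trace $11$ and determinant at least $1$. So $F$ is strongly monotone, and $x^*=0$.

**Theorem 5.1** *Let $0<\alpha<\beta$, let $\sigma=0$, and let $M\ge0$ be an integer. Suppose that the step sizes satisfy $0<\lambda_k\le1$ and*

$$g(x^{k+1})\le\max_{0\le j\le\min\{k,M\}}g(x^{k-j}). \tag{27}$$

*Then, for a nonempty open set of starting points, the iterates for problem (26) converge to a point that is neither a solution nor a stationary point of $g$.*

**Proof** Since $F(x)\ge\beta x$ on $X$, formula (6) gives $g(x)=\frac{\beta-\alpha}2\|x\|^2$ there. For $|u|<5/2$ the linearized problem has the solution $z(u,v)=(0,u^2)$. Hence

$$d(x)=(-u,\ u^2-v),\qquad P(x):=-\langle x,d(x)\rangle=u^2+v^2-u^2v.$$

At such points in the interior of $X$, test (3) reads $P(x)>0$.

On the curve $u^2=v^2/(v-1)$, a direct calculation gives

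$$P=0,\qquad\|d\|^2=\frac{v^3}{(v-1)^2},\qquad\langle\nabla P,d\rangle=(2v-3)\|d\|^2.$$

At $v=3/2$ we have $u^2=9/2$ and $\|d\|^2=27/2$. Let $\bar x>0$ be the point of this curve with $v=(3-\kappa)/2$, where $0<\kappa\le1/(6(M+1)^2)$ is small. Then there is a closed ball $\mathcal B$ about $\bar x$, contained in $\{0<u<5/2,\ v>0\}$, such that

$$13<\|d(x)\|^2<14,\qquad13\kappa<-\langle\nabla P(y),d(x)\rangle<14\kappa,\qquad\forall\,x,y\in\mathcal B. \tag{28}$$

Take $x^0$ close to $\bar x$ with $P(x^0)>0$. Such points form a nonempty open set, because $\nabla P(\bar x)\neq0$. Write $P_k:=P(x^k)$. We show by induction that all iterates lie in the concentric ball of half the radius and that

$$0<\Big(1-\frac1{2(M+1)}\Big)P_j\le P_{j+1}\le P_j-13\kappa\lambda_j. \tag{29}$$

Assume this for $x^0,\dots,x^k$ and for $j<k$. Then steps $0,\dots,k$ are Newton steps. They stay in $X$, and

$$\|x^{j+1}\|^2-\|x^j\|^2\ge13\lambda_j^2-2\lambda_jP_j\ge-P_j^2/13,\qquad j\le k.$$

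By (29), $P_{k-j}\le2P_k$ for $j\le\min\{k,M\}$. So (27) implies

$$13\lambda_k^2-2\lambda_kP_k\le4MP_k^2/13,$$

and therefore $\lambda_k\le2(M+1)P_k/13$.

Since $P_k\le P_0$ and $P_0$ is small, $x^{k+1}$ lies in $\mathcal B$. The mean value theorem, (28) and the bound on $\kappa$ now give (29) for $j=k$. Summing the last inequality in (29), we obtain

$$\sum_{j\le k}\|x^{j+1}-x^j\|\le4\sum_{j\le k}\lambda_j\le\frac{4P_0}{13\kappa}.$$

For $x^0$ close enough to $\bar x$, this keeps $x^{k+1}$ in the smaller ball and completes the induction. It also shows that the sequence converges to a point of $\mathcal B$. There $g>0$ and $\nabla g\ne0$. $\Box$

## 6 Concluding Remarks

The convergence theorems of [18] hold for each fixed $\sigma>0$, but they cannot be made uniform in $\sigma$ or extended to test (3). For uniform P-functions, the exponent in the bound $O(\sigma^{-2})$ cannot be lowered by any choice of D-gap parameters or by any line search that stays in the initial level set. Since $\|d\|$ is bounded in the construction, the same lower bound holds for tests of the form $\langle\nabla g,d\rangle\le-\sigma\|d\|^r$ with fixed $r>0$.

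Our results concern the hybrid iteration itself. They say nothing about the preprocessor that precedes it in the experiments of [18]. The lower bound is asymptotic, and we have not tried to make its constants realistic. We leave open the smallest dimension in which the order $\sigma^{-2}$ is attained, and the sharp dependence of the iteration count on $\mu$, $L$ and $H$.
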